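\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}

\title{Policy Regret under Networked Interference:\\
A Short Proof via Gaussian Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatments spill over a network, the empirical utility of an intervention
policy is an average of dependent terms. Ma and Tresp bounded the regret of the
policy that maximizes this utility, using a concentration inequality for random
variables on a hypergraph. In this work, we give a short, self-contained proof
of their bound, with the same constants. Its only analytic ingredient is the
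concavity of the Gaussian function on the unit ball, which we combine with the
inequalities of Jensen and Markov. The same proof covers the capacity-constrained
case. We use the independence assumption in the joint form on which the original
proof relies, and we show that the bound is false if this assumption is read
only pairwise.
\end{abstract}

\section{Introduction}

Classical guarantees for learning whom to treat suppose that each unit responds
only to its own treatment. On a network this is rarely so. A tutored student
helps classmates, and a vaccinated person protects a household. The benefit
that a policy brings to one unit then depends on the covariates of the units
around it, so the benefits to nearby units are statistically dependent.

\citet{ma2021} quantified the cost of this dependence. Their main theorem says
that, up to the error of the causal estimators, a policy learned from $n$ units
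on a graph of maximal degree $d_{\max}$ has the guarantee expected from about
$n/(d_{\max}^2+1)$ independent units. The probabilistic core of their proof is
imported from \citet{wang2017}. In this work we prove the theorem, core
included, from first principles.

\subsection{Related Work}

Regret bounds for empirical welfare maximization are given by
\citet{kitagawa2018} for independent units, and by \citet{viviano2019} and
\citet{ananth2026} in other network models. Sums of dependent variables are
often handled by coloring \citep{janson2004,ke2026}. If the summands are
functions of independent variables, each of which enters few summands, better
bounds follow from Shearer's entropy lemma \citep{gavinsky2015} or from the
generalized H\"older inequality of \citet{finner1992}; see
\citet{pelekis2015,wang2017,duppala2025}. The last approach is the closest to
ours, and we borrow from it the device of integrating out one variable at a
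time.

The concavity that we use is known in online learning as exp-concavity of the
square loss \citep{kivinen1999,cesa2006}. Deriving tail bounds from concave
potentials or from online learning inequalities is also an established idea
\citep{rakhlin2015,foster2018,koolen2024}. We are not aware of an earlier use
of the Gaussian potential for networked variables. Comparing the learned rule
with the best one and passing to a finite cover are standard steps
\citep{cucker2007}, which \citet{ma2021} use as well.

\subsection{Notations and Previous Approaches}

Consider a fixed, possibly directed graph on the nodes $1,\dots,n$, whose in-
and out-degrees are at most $d_{\max}$. Write $\N_i$ for the neighbors of $i$,
$\bar\N_i:=\N_i\cup\{i\}$, and $B_i$ for the set of nodes reachable from $i$ in
at most two steps. Counting walks backwards from a node $v$ gives
\begin{equation}
  |\{i: v\in B_i\}|\;\le\;1+d_{\max}+d_{\max}^2\;\le\;\tfrac32(d_{\max}^2+1).
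  \label{eq:overlap}
\end{equation}

Node $i$ has covariates $\X_i\in\chi$. A policy is a measurable map
$\pi:\chi\to[0,1]$ from a class $\Pi$. The covering number $\N(\Pi,r)$ is the
least number of $\|\cdot\|_\infty$-balls of radius $r$, centered in $\Pi$, that
cover $\Pi$. Given the individual treatment effect $\tau_i$ and the spillover
effect $\delta_i(\pi)$, put
\begin{equation}
  u_i(\pi):=(2\pi(\X_i)-1)(\tau_i+\delta_i(\pi)),\qquad
  S_n(\pi):=\frac1n\sum_{i=1}^n u_i(\pi),\qquad S(\pi):=\E S_n(\pi).
  \label{eq:utility}
\end{equation}
The $u_i(\pi)$ need not have a common mean. Let $\hat S_n$ be $S_n$ with
estimators $\hat\tau_i,\hat\delta_i$ in place of $\tau_i,\delta_i$. Let
$\hat\pi_n$ maximize $\hat S_n$ over $\Pi$, and let $\pi^\star$ maximize $S$.
The regret of a policy is $\R(\pi):=S(\pi^\star)-S(\pi)$.

Written out in full, the existing proof has five stages: (i) Finner's
inequality, obtained from the concavity of weighted geometric means;
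(ii) Hoeffding's bound on the moment generating function of each summand;
(iii) optimization of the Chernoff parameter; (iv) a two-sided bound on
$S_n-S$, uniform over $\Pi$; and (v) a decomposition of the regret. The first
three lie behind Corollary~7 of \citet{wang2017}. The last two are carried out
by \citet{ma2021} once without and once with a capacity constraint.

\medskip\noindent\textbf{Contributions }
First, we replace stages (i)--(iii) by a single concavity argument, which needs
neither a product inequality nor an estimate of a moment generating function
(Section~\ref{sec:gauss}). Second, we replace stages (iv) and (v) by one
one-sided event per center of the cover, and obtain both regret theorems from
the same argument (Section~\ref{sec:policy}). Last, and separately from the
proof, we examine which readings of the independence assumption support the
bound (Appendices~\ref{app:counter} and~\ref{app:long}).

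\section{Concentration via Gaussian Concavity}
\label{sec:gauss}

In this section, we prove the only tail bound that we need. In any dimension,
the function $\varphi(y):=e^{-|y|^2/2}$ has Hessian $(yy^\top-I)\varphi(y)$, so
it is concave on the Euclidean unit ball.

\begin{lemma}
\label{lem:tail}
Let $w_1,\dots,w_n\in[-1,1]$ be functions of independent random variables
$U_1,\dots,U_m$, where each $U_v$ is an argument of at most $D$ of the $w_i$.
Then, for $0<t\le1$,
\[
  \Pr\Big(\sum_{i=1}^n(w_i-\E w_i)\ge nt\Big)\le e^{-nt^2/(8D)}.
\]
\end{lemma}

\begin{proof}
Put $y_i:=(1-tw_i)/(2\sqrt D)$, so that $y_i^2\le1/D$. Fix all variables except
$U_v$, and let $\E_v$ integrate over $U_v$. At most $D$ coordinates of $y$ still
vary, and they form a vector in the unit ball. The other coordinates only
multiply $\varphi$ by a positive constant. Hence
$\E_v\varphi(y)\le\varphi(\E_vy)$ by Jensen's inequality. The coordinates of
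$\E_vy$ obey the same bound and have gained no arguments, so we may repeat this
step for each $v$ in turn. The result is
\begin{equation}
  \E\varphi(y)\le\varphi(\E y).
  \label{eq:jensen}
\end{equation}
On the event in the statement,
\[
  4D\big(|\E y|^2-|y|^2\big)
  =2t\sum_i(w_i-\E w_i)+t^2\sum_i\big((\E w_i)^2-w_i^2\big)\ge 2nt^2-nt^2 ,
\]
that is, $\varphi(y)\ge e^{nt^2/(8D)}\varphi(\E y)$. Markov's inequality and
\eqref{eq:jensen} finish the proof.
\end{proof}

The inequality itself is known, even with $2$ in place of $8$
\citep{gavinsky2015,pelekis2015}. The weaker constant suffices for the regret
bounds.

\section{Regret of Intervention Policy on Graph}
\label{sec:policy}

We work under the following hypotheses, labeled as in \citet{ma2021}.

\begin{assumption}\label{ass}\ \\
(BO) Bounded effects: $|\tau_i|\le M_1$ and $|\delta_i(\pi)|\le M_2$ for all
$i$ and $\pi\in\Pi$, where $M_1,M_2>0$.\\
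(WI) Weak independence: there are independent random variables $U_1,\dots,U_n$
such that $\X_i$, $\tau_i$ and each $\delta_i(\pi)$ are measurable functions of
$(U_v)_{v\in B_i}$.\\
(LIP) Lipschitz spillover:
$|\delta_i(\pi)-\delta_i(\pi')|\le L\|\pi-\pi'\|_\infty$ for all $i$ and
$\pi,\pi'\in\Pi$.\\
(ES) Estimation error: for all $\pi\in\Pi$,
\[
  \frac1n\sum_{i=1}^n|\tau_i-\hat\tau_i|\le\frac{\alpha_\tau}{n^{\zeta_\tau}},
  \qquad
  \frac1n\sum_{i=1}^n|\delta_i(\pi)-\hat\delta_i(\pi)|
  \le\frac{\alpha_\delta}{n^{\zeta_\delta}}.
\]
\end{assumption}

The form of (WI) needs a comment. \citet{ma2021} word it as independence of
certain pairs $\X_i,\X_j$. Their proof uses it to treat the $u_i(\pi)$ as
networked random variables with hyperedges $B_i$. By Definition~1 of
\citet{wang2017}, this means that they are functions of jointly independent
vertex variables, which is the form stated above. It includes independent
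covariates with two-hop interference ($U_v=\X_v$). It also includes first-order
interference with correlated covariates $\X_i=g_i(U_v:v\in\bar\N_i)$. A joint
form is unavoidable: under the pairwise wording alone, the theorem is false
(Appendix~\ref{app:counter}).

With the abbreviations
\[
  M:=M_1+M_2,\qquad
  \eta:=\frac{\alpha_\tau}{n^{\zeta_\tau}}+\frac{\alpha_\delta}{n^{\zeta_\delta}},
\]
the main theorem reads as follows.

\begin{theorem}[\citealp{ma2021}, Theorem 1]
\label{thm:main}
Let Assumption~\ref{ass} hold and let $K:=2M+L$. For every $\epsilon>0$, we have
$\R(\hat\pi_n)\le2\eta+2\epsilon$ outside an event of probability at most
\begin{equation}
  \N\Big(\Pi,\frac{\epsilon}{4K}\Big)
  \exp\Big(-\frac{n\epsilon^2}{32(d_{\max}^2+1)M^2}\Big).
  \label{eq:bound}
\end{equation}
\end{theorem}

\begin{proof}
The first factor of $u_i(\pi)$ lies in $[-1,1]$ and is $2$-Lipschitz in $\pi$.
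Thus (BO), (LIP) and (ES) give
\begin{equation}
  |u_i(\pi)|\le M,\qquad
  |u_i(\pi)-u_i(\pi')|\le K\|\pi-\pi'\|_\infty,\qquad
  |\hat S_n(\pi)-S_n(\pi)|\le\eta .
  \label{eq:facts}
\end{equation}
Since $\R\le2M$, we may assume that $\epsilon<M$. We may also assume that the
covering number is finite. Fix a minimal cover of radius $\epsilon/(4K)$, and
consider the $2K$-Lipschitz function
\[
  Z(\pi):=S_n(\pi)-S_n(\pi^\star)+\R(\pi).
\]
From $\hat S_n(\hat\pi_n)\ge\hat S_n(\pi^\star)$ we get
$Z(\hat\pi_n)\ge\R(\hat\pi_n)-2\eta$. So if $\R(\hat\pi_n)>2\eta+2\epsilon$,
then some center $\rho$ has $Z(\rho)>2\epsilon-\epsilon/2=3\epsilon/2$.

For a fixed center $\rho$, let $w_i:=(u_i(\rho)-u_i(\pi^\star))/(2M)\in[-1,1]$,
so that $Z(\rho)=\frac{2M}{n}\sum_i(w_i-\E w_i)$. By (WI) and
\eqref{eq:overlap}, Lemma~\ref{lem:tail} applies with
$D=\frac32(d_{\max}^2+1)$ and $t=3\epsilon/(4M)$. It yields
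\[
  \Pr\big(Z(\rho)>3\epsilon/2\big)
  \le\exp\Big(-\frac{3n\epsilon^2}{64(d_{\max}^2+1)M^2}\Big).
\]
Sum over the centers and use $3/64>1/32$.
\end{proof}

For a finite class, the covering number is at most $|\Pi|$. Solving for
$\epsilon$ shows that, with probability at least $1-\beta$,
\[
  \R(\hat\pi_n)\le2\eta+8M\sqrt{\frac{2(d_{\max}^2+1)}{n}\log\frac{|\Pi|}{\beta}} .
\]

Next, suppose that only a fraction $p_t\in(0,1]$ of the population can be
treated. Let $P(\pi):=\int\pi\,dP$ be the fraction that $\pi$ would treat under
the known covariate distribution $P$, and let $c(\pi):=p_t/\max\{p_t,P(\pi)\}$.
As in Appendix~J of \citet{ma2021}, the constrained versions of $S_n$, $S$ and
$\hat S_n$ are obtained by replacing the factor $2\pi(\X_i)-1$ in
\eqref{eq:utility} with $2c(\pi)\pi(\X_i)-1$. The learned policy
$\hat\pi_n^{p_t}$ and its regret are defined from these utilities.

\begin{theorem}[\citealp{ma2021}, Theorem 2]
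\label{thm:cap}
Let Assumption~\ref{ass} hold and let $K:=2(M+L+M/p_t)$. For every
$\epsilon>0$, we have $\R(\hat\pi_n^{p_t})\le2\eta+2\epsilon$ outside an event
of probability at most \eqref{eq:bound}.
\end{theorem}

\begin{proof}
The function $c$ takes values in $[0,1]$ and is $(1/p_t)$-Lipschitz. The new
first factor therefore lies in $[-1,1]$ and is $2(1+1/p_t)$-Lipschitz. Since
$2M(1+1/p_t)+L\le K$, the bounds \eqref{eq:facts} hold again, and the rest of
the previous proof applies word for word.
\end{proof}

\section{Conclusion}

In this work, we derived both policy regret bounds of \citet{ma2021} from the
concavity of $e^{-|y|^2/2}$ on the unit ball. The network enters only through
the number of utilities that one independent variable can affect. This number
fixes the scale at which the varying coordinates fit into the ball, and so
accounts for the factor $d_{\max}^2+1$.

\appendix
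\begin{center}\Large\bf Supplementary Materials\end{center}

The proofs above do not use the following two sections, which concern other
readings of (WI).

\section{Insufficiency of Pairwise Independence}
\label{app:counter}

As printed in \citet{ma2021}, (WI) asks that $\X_i$ and $\X_j$ be independent
when $i$ and $j$ are non-adjacent or have no common neighbor. We show that this
does not imply Theorem~\ref{thm:main}, even when it is imposed on sets of nodes
as well as on pairs. The example combines a de Bruijn graph with the folklore
parity scheme for secret sharing. That dependency graphs are more general than
networked variables was observed by \citet[Example 2.7]{pelekis2015}.

\begin{proposition}
\label{prop:counter}
For each $q\ge2$ there is an undirected graph with $n=2q^3$ and
$d_{\max}\le4q+1$, in which every edge lies in a triangle, and a first-order
interference model on it with $|\Pi|=2$, such that:
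\begin{enumerate}
\item[(a)] the covariates are identically distributed and pairwise independent;
\item[(b)] $(\X_v)_{v\in I}$ and $(\X_v)_{v\in J}$ are independent whenever $I$
and $J$ are disjoint and no edge joins them;
\item[(c)] (BO), (LIP) and (ES) hold with $M=2$, $L=1$ and exact estimators,
and $\Pr(\R(\hat\pi_n)=1)=1/2$.
\end{enumerate}
\end{proposition}

For any fixed $\epsilon<1/2$, and with $\eta=2/\sqrt n$, say, both $\eta$ and
\eqref{eq:bound} tend to $0$ as $q\to\infty$. So the conclusion of
Theorem~\ref{thm:main} fails in this model for large $q$.

\begin{proof}
Take two nodes for each word $x_1x_2x_3$ over an alphabet of size $q$. Join two
distinct nodes if their words are equal, or if the last two letters of one word
are the first two letters of the other. The degrees lie between $3$ and $4q+1$,
and the doubling puts every edge in a triangle. Shifting in one letter at a
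time shows that the diameter is at most $3$.

Let $\sigma$ be a uniform sign. Given $\sigma$, draw a sign matrix $(s_{vi})$,
indexed by pairs of nodes, with independent columns. Column $i$ is uniform
subject to
\[
  \prod_{v\in\bar\N_i}s_{vi}=\sigma .
\]
Let $\X_v$ be row $v$. Given $\sigma$, the entries of column $i$ on any node set
that does not contain $\bar\N_i$ are independent uniform signs. Since
$|\bar\N_i|\ge4$, this proves (a).

For (b), suppose that $\bar\N_i\subseteq I$ and $\bar\N_j\subseteq J$ for some
$i,j$. A path of length at most $3$ from $i$ to $j$ stays inside
$\bar\N_i\cup\bar\N_j$, so it contains an edge between $I$ and $J$, which is
excluded. We may therefore assume that $J$ contains no $\bar\N_j$. Each
$\bar\N_i$ is connected, so it either lies in $I$ or has a node outside
$I\cup J$. In both cases, the entries of column $i$ on $J$ are independent
uniform signs given $\sigma$ and the entries on $I$. The columns are
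independent given $\sigma$, and (b) follows.

For (c), let the outcome of node $i$ be $0$ without the network and
$\prod_{v\in\bar\N_i}s_{vi}-\frac12$ with it, whatever the treatments. Then
$\tau_i=0$ and $\delta_i(\pi)=\sigma-\frac12$, so we may take $M_1=\frac12$,
$M_2=\frac32$ and $L=1$. Use exact estimators, and let $\Pi$ consist of the
constant policies $0$ and $1$. We have $S(0)=\frac12$ and $S(1)=-\frac12$,
while $\hat\pi_n=1$ exactly when $\sigma=1$.
\end{proof}

\section{Policy Regret under Longer Dependencies}
\label{app:long}

\citet{ma2021} remark that $d_{\max}^2$ becomes $d_{\max}^4$ when covariates may
be dependent up to distance two. With independence imposed on sets of nodes,
this is the case $r=2$ of the next statement. Its proof adds the coloring idea
of \citet{janson2004} to ours.

\begin{proposition}
Let the graph be undirected, and let $\tau_i$ and $\delta_i(\pi)$ be functions
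of $(\X_v)_{v\in\bar\N_i}$. In place of (WI), assume that the covariates on any
two node sets at distance greater than an integer $r\ge0$ are independent. Then
Theorems~\ref{thm:main} and~\ref{thm:cap} hold with $d_{\max}^{r+2}$ in place of
$d_{\max}^2$.
\end{proposition}

\begin{proof}
Write $d=d_{\max}$. At most $d\sum_{k=0}^{r+1}(d-1)^k\le d^{r+2}$ other nodes
lie within distance $r+2$ of a given node. Greedy coloring therefore splits the
nodes into $D:=d^{r+2}+1$ classes, some possibly empty, within which all
distances exceed $r+2$. The sets $\bar\N_i$ of one class $C$ are at distance
greater than $r$ from each other. Hence the variables $(w_i)_{i\in C}$ in the
proof of Theorem~\ref{thm:main} are mutually independent.

Put $y^C:=((1-tw_i)/2)_{i\in C}$ and $Q_C:=\varphi(y^C)/\varphi(\E y^C)$.
Inequality \eqref{eq:jensen}, in the case where each variable enters one
coordinate, gives $\E Q_C\le1$. For $y_i=(1-tw_i)/(2\sqrt D)$ we have
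\[
  \frac{\varphi(y)}{\varphi(\E y)}=\prod_CQ_C^{1/D}\le\frac1D\sum_CQ_C .
\]
So \eqref{eq:jensen} holds with this $D$, and the remaining steps are unchanged.
\end{proof}

For $r=1$, Proposition~\ref{prop:counter} shows that $d_{\max}^3$ cannot be
replaced by a function of smaller order.

\end{document}
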